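# Block-Coordinate Forward-Backward Iterations with a Nonseparable Coupling: Finite Length, Arbitrary Slowness and Nonconvergence in Video Deinterlacing

Claude

*Autonomous unpublished manuscript*

**Abstract** Abboud et al. restore interlaced videos by applying a forward-backward step to one frame at a time. Their nonsmooth temporal penalty couples the frames, which puts this outer iteration beyond the usual convergence theory. We study it when the proximity operators are computed exactly. Consider a convex quadratic plus a possibly nonseparable convex polyhedral function, the sum being bounded below. Under the usual step-size bound, we prove that block forward-backward iterates have finite length for every block order. This covers the anisotropic version of the video model. Conversely, with two frames, suitable motion fields and a large temporal weight, the iteration reproduces any finite-length orbit of any continuous piecewise affine map. Its convergence can thus be arbitrarily slow. With the original isotropic penalty, convergence itself can fail. For horizontal blurs, large temporal weights and suitable motion fields and initialization, a pixel of a missing line oscillates forever, although the objective is convex and semi-algebraic. On one fixed instance, convergence from a given rational initial video is undecidable.

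**Keywords** Block-coordinate approach · Nonseparable penalty · Finite length · Piecewise affine dynamics · Motion compensation · Deinterlacing

## 1 Introduction

Video restoration involves so many unknowns that it is attractive to process the frames one after another. Abboud et al. [1] do so for joint deconvolution and deinterlacing. Their objective combines a quadratic data term, a semi-local total variation [6], a range constraint and a motion-compensated $\ell_1$ penalty between neighboring frames. An outer loop applies a forward-backward step to each frame in turn, and their dual block-coordinate algorithm evaluates the resulting proximity operators.

In [1, Sect. 5.3], convergence of the outer loop to a minimizer is inferred from the theory of the PALM algorithm [4,5]. That theory requires the nonsmooth term to be a sum of functions of single blocks, which the temporal penalty is not. Block methods can then stop at nonoptimal points, as has been known since [19], so the assertion cannot hold as stated. The results of [1] on the inner algorithm are unaffected. A more basic question remains: *do the restored frames converge at all, and if so, how fast?*

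For a separable nonsmooth term, semi-algebraicity yields convergence of bounded iterates with a rate [4,5], and the rate is linear for convex quadratic plus polyhedral objectives [16]. Without separability, the classical results only describe cluster points [14,15]. The closest whole-sequence result we know is due to Voráček and Werner [18]. They treat scalar coordinate descent on a maximum of affine functions, with a specific tie-breaking rule and a boundedness assumption, and they show that another rule can cycle. Other nonconvergent examples are Powell's nonconvex one [13] and the convex one of Bolte and Pauwels [3], built from infinitely many polygons. These examples all use exact block minimization with no proximal term.

We answer the question in three parts.

- For a convex quadratic plus an arbitrary polyhedral function, the length of the iterates is controlled by the decrease of the objective (Proposition 1). Only the usual upper bound on the step sizes is needed. There is no separability, boundedness or quasi-cyclicity assumption.
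- No rate can be added. For suitable motion fields and a large temporal weight, the algorithm of [1] reproduces every finite-length piecewise affine dynamics (Proposition 3 and Corollary 1).
- The isotropic penalty used in [1] can turn slow convergence into nonconvergence. We construct such instances, and show that convergence is undecidable (Proposition 4 and Corollary 2).

The linear ingredient of the first part (Lemma 2) is essentially known from work on products of paracontractions [17] and of relaxed projections [8]; see also [2]. The encoding of machines by piecewise affine maps is also classical [10].

Section 2 fixes the setting. Section 3 proves the finite-length estimate, and Sect. 4 shows how alternating minimization simulates a given map. Section 5 treats the video model, and Sect. 6 concludes.

## 2 Problem Statement

### 2.1 Optimization Background

The Euclidean norm is denoted by $\|\cdot\|$, and $s_+=\max\{s,0\}$.

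**Definition 1** A function $\Psi:\mathbb R^N\to\,]-\infty,+\infty]$ is *polyhedral* if its epigraph is a nonempty convex polyhedron.

Such a function is continuous on its domain. This domain splits into finitely many relatively open polyhedra, called *cells*, on each of which $\Psi$ is affine.

**Definition 2** A map $G:\mathbb R^d\to\mathbb R^d$ is *piecewise affine* if it is continuous, and affine on each of finitely many polyhedra covering $\mathbb R^d$. The *size* of an orbit $u^{k+1}=G(u^k)$ is $\|u^0\|_1+\sum_k\|u^{k+1}-u^k\|_1$.

Each component of such a map is a maximum of minima of its affine pieces [12]. It is therefore a difference of two maxima of affine functions.

**Definition 3** Given subspaces $E_1,\dots,E_T$ of $\mathbb R^N$, a point $x$ is a *blockwise minimizer* of $F$ if it minimizes $F$ on $x+E_t$ for every $t$.

### 2.2 Minimization Problem

Let $F=\Phi+\Psi$, where $\Phi$ is a convex quadratic function with Hessian $Q$, and $\Psi$ is convex, proper and lower semicontinuous. The block-coordinate forward-backward algorithm starts from $x^0\in\operatorname{dom}\Psi$, selects $t_n\in\{1,\dots,T\}$ and sets

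$$
x^{n+1}=\underset{z\in x^n+E_{t_n}}{\operatorname{argmin}}\ \langle\nabla\Phi(x^n),z\rangle+\Psi(z)+\frac1{2\sigma_n}\|z-x^n\|^2. \tag{1}
$$

Let $L_t$ be the maximum of $\langle d,Qd\rangle$ over the unit ball of $E_t$.

**Assumption 1**

1. $\Psi$ is polyhedral.
2. For every $n$, $0<\sigma_n\le\bar\sigma_{t_n}$, where $\varepsilon=\min_t(2-\bar\sigma_tL_t)>0$.

## 3 Convergence Analysis

We first decompose each step along a finite family of affine vector fields.

**Lemma 1** *Under Assumption 1, there is a finite set $I$, depending only on $\Psi$ and $(E_t)_t$, with the following property. To each $i\in I$ correspond a block $t(i)$, an orthogonal projector $\Pi_i$ onto a subspace of $E_{t(i)}$, and a field $v_i(x)=\Pi_i(\nabla\Phi(x)+p_i)$. Writing $\bar\sigma_i$ for $\bar\sigma_{t(i)}$, every step (1) satisfies*

$$
x^{n+1}=x^n-\sum_{i\in I}s_{n,i}v_i(x^n),\qquad s_{n,i}\ge0,\qquad \sum_{i\in I}\frac{s_{n,i}}{\bar\sigma_i}\le1, \tag{2}
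$$

$$
F(x^n)-F(x^{n+1})\ge\frac\varepsilon2\sum_{i\in I}s_{n,i}\|v_i(x^n)\|^2. \tag{3}
$$

*Proof* Let $I$ be the set of pairs $i=(t,\mathcal C)$ formed by a block and a cell. Let $p_i$ be a slope of $\Psi$ on $\mathcal C$, and let $\Pi_i$ project onto the intersection of $E_t$ with the direction space of $\mathcal C$.

Fix $x=x^n$ and $t=t_n$. Let $z(s)$ be the result of (1) with step size $s\in\,]0,\sigma_n]$, and put $z(0)=x$. This path is continuous and semi-algebraic. Hence the set $\{s:z(s)\in\mathcal C\}$ is a finite union of points and intervals. Let $s_{n,i}$ be its measure, and set $s_{n,i}=0$ for the other blocks.

If $z(s)\in\mathcal C$, relative openness shows that $z(s)$ is the projection of $x-s(\nabla\Phi(x)+p_i)$ onto $\operatorname{aff}\mathcal C\cap(x+E_t)$. On each of the above intervals we therefore have

$$
z'(s)=-v_i(x),\qquad \frac{d}{ds}\big[\langle\nabla\Phi(x),z(s)\rangle+\Psi(z(s))\big]=-\|v_i(x)\|^2 .
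$$

Integrating the first identity gives (2). Put $d=x^{n+1}-x$ and $e=\sum_is_{n,i}\|v_i(x)\|^2$. The second identity gives $F(x)-F(x^{n+1})=e-\frac12\langle d,Qd\rangle$. Since $d\in E_t$ and $\|d\|^2\le\sigma_ne$, (3) follows. □

Let $K_i=\Pi_iQ$ be the linear part of $v_i$. The next proof follows the cycle-counting argument of [8].

**Lemma 2** *There is a seminorm $\mathcal N$ such that, for all $x$ and all $s_i\ge0$ with $\sum_is_i/\bar\sigma_i\le1$,*

$$
\mathcal N\Big(x-\sum_is_iK_ix\Big)\le\mathcal N(x)-\sum_is_i\|K_ix\|. \tag{4}
$$

*Proof* Put $R_i=\mathrm{Id}-\bar\sigma_iK_i$ and $|x|_Q^2=\langle x,Qx\rangle$. Expanding the square gives

$$
|R_ix|_Q^2\le|x|_Q^2-\varepsilon\bar\sigma_i\|K_ix\|^2. \tag{5}
$$

For a finite word $(i_k)$ and points $x^{k+1}=R_{i_k}x^k$, set

$$
\mathsf L=\sum_k\bar\sigma_{i_k}\|K_{i_k}x^k\|,\qquad \mathsf D=\sum_k\bar\sigma_{i_k}\|K_{i_k}x^k\|^2 .
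$$

We prove by induction on $|I'|$ that $\mathsf L\le c\sqrt{\mathsf D}$ for all words over $I'\subset I$. Here $c$ denotes constants independent of the word and of $x^0$. The case $I'=\varnothing$ is trivial.

Let $Z=\bigcap_{i\in I'}\ker K_i$ and $\delta(x)=\inf_{z\in Z}|x-z|_Q$. Then $\delta(x)\le c\max_{i\in I'}\|K_ix\|$. For $i\in I'$, (5) also holds with $\delta$ in place of $|\cdot|_Q$, since $R_i$ fixes $Z$.

Cut the word into consecutive minimal segments containing all letters of $I'$, followed by an incomplete segment. Let $\mathsf L_j,\mathsf D_j$ refer to the $j$th segment, and let $\delta_j$ be the value of $\delta$ at its start. Deprived of its last letter, a segment misses a letter of $I'$. Thus $\mathsf L_j\le c\sqrt{\mathsf D_j}\le c\delta_j$.

In a complete segment, each letter is used within distance $\mathsf L_j$ of the starting point, so $\delta_j\le c\sqrt{\mathsf D_j}$. Since $\delta_{j+1}^2\le\delta_j^2-\varepsilon\mathsf D_j$, the $\delta_j$ decrease geometrically. If there is a complete segment, we obtain $\mathsf L\le c\delta_1\le c\sqrt{\mathsf D_1}$. Otherwise the induction hypothesis applies directly.

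Now let $\mathcal N(x)$ be the supremum of $\mathsf L$ over all words started at $x$. It is finite because $\varepsilon\mathsf D\le|x|_Q^2$, and it is a supremum of seminorms. By construction, $\mathcal N(R_ix)\le\mathcal N(x)-\bar\sigma_i\|K_ix\|$. Convexity yields (4). □

**Proposition 1** *Suppose that Assumption 1 holds. There is a constant $C$, depending only on $\Phi$, $\Psi$ and $(E_t,\bar\sigma_t)_t$, such that every sequence generated by (1) satisfies*

$$
\sum_{k<n}\|x^{k+1}-x^k\|\le C\big(\sqrt{\Delta_n}+\Delta_n\big),\qquad \Delta_n=F(x^0)-F(x^n). \tag{6}
$$

*If $F$ is bounded below, the sequence therefore has finite length and converges. If, in addition, every block is selected infinitely often and $\inf_n\sigma_n>0$, its limit is a blockwise minimizer.*

*Proof* For a finite run of consecutive steps, put

$$
\mathsf L=\sum_{k,i}s_{k,i}\|v_i(x^k)\|,\qquad \mathsf D=\sum_{k,i}s_{k,i}\|v_i(x^k)\|^2 .
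$$

By Lemma 1, it suffices to prove $\mathsf L\le C(\sqrt{\mathsf D}+\mathsf D)$.

Choose $C_1$ with $\mathcal N\le C_1\|\cdot\|$. An inconsistent linear system has residuals bounded away from zero, and $I$ has finitely many subsets. Hence there are $\delta_*,C_2>0$ with the following property. If $\|v_i(x)\|\le\delta\le\delta_*$ for all $i$ in some $I'\subset I$, then these fields have a common zero within distance $C_2\delta$ of $x$. Set

$$
C_3=C_1C_2+C_1+1,\qquad B=2+C_3\|Q\|,\qquad \mathsf D_*=\delta_*^2B^{-2|I|}.
$$

Consider first a run starting at $x^0$ with $0<\mathsf D\le\mathsf D_*$. One of the intervals $]B^j\sqrt{\mathsf D},B^{j+1}\sqrt{\mathsf D}]$, $0\le j\le|I|$, contains none of the numbers $\|v_i(x^0)\|$. Write it as $]\delta,B\delta]$. Let $I'=\{i:\|v_i(x^0)\|\le\delta\}$, and let $\bar x$ be a common zero of these fields with $\|x^0-\bar x\|\le C_2\delta$.

Let $l_k'$ and $l_k''$ be the contributions of $I'$ and $I\setminus I'$ to $\mathsf L$ at step $k$. Since $v_i(x)=K_i(x-\bar x)$ for $i\in I'$, (4) gives

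$$
\mathcal N(x^{k+1}-\bar x)\le\mathcal N(x^k-\bar x)-l_k'+C_1l_k''. \tag{7}
$$

Suppose that $\|v_i(x^k)\|\ge\delta$ for all $i\notin I'$ and all $k<n$. Then $\sum_{k<n}l_k''\le\mathsf D/\delta\le\delta$, and summing (7) gives $\sum_{k<n}(l_k'+l_k'')\le C_3\delta$. Consequently

$$
\|v_i(x^n)\|\ge B\delta-\|Q\|C_3\delta\ge\delta\qquad(i\notin I').
$$

By induction the supposition holds along the whole run, and $\mathsf L\le C_3B^{|I|}\sqrt{\mathsf D}$.

Cut an arbitrary run into groups, closing a group as soon as its sum $\mathsf D_g$ exceeds $\mathsf D_*$. The preceding bound applies to a group without its last step, and the Cauchy–Schwarz inequality handles that step. Each group thus has $\mathsf L_g\le c\sqrt{\mathsf D_g}$. For a closed group this is at most $c\,\mathsf D_g/\sqrt{\mathsf D_*}$. Summing proves (6).

Finally, let $x^n\to x^\infty$, and take $d\in E_t$ with $x^\infty+d\in\operatorname{dom}\Psi$. Hoffman's error bound for linear inequalities [9] provides $d_n\in E_t$ with $d_n\to d$ and $x^n+d_n\in\operatorname{dom}\Psi$. When $t_n=t$, optimality in (1) gives

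$$
\Psi(x^n+d_n)\ge\Psi(x^{n+1})-\big\langle\nabla\Phi(x^n)+\sigma_n^{-1}(x^{n+1}-x^n),\ x^n+d_n-x^{n+1}\big\rangle .
$$

Passing to the limit and using the convexity of $\Phi$, we get $F(x^\infty+d)\ge F(x^\infty)$. □

## 4 Simulation of Piecewise Affine Iterations

We now turn to the converse. The idea is to let one block evaluate a given map, while the other copies the result.

**Proposition 2** *Let $G:\mathbb R^d\to\mathbb R^d$ be piecewise affine and let $R>0$. There are linear maps $A$ and $O$, and a bounded set, such that each orbit $(u^k)$ of size at most $R$ lifts to a convergent sequence $(w^k,m^k)$ in this set, with $u^k=Aw^k$ and $w^{k+1}=Om^k$. Moreover, for every $\mu>0$, there are affine functions $a_i,b_i$ such that*

$$
J(w,m)=\sum_{i=1}^r|a_i(w)-b_i(m)|
$$

*satisfies, for all these sequences and all $k,w,m$,*

$$
\begin{aligned}
J(w,m^k)&\ge J(w^{k+1},m^k)+\mu\|w-w^{k+1}\|_1,\\
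J(w^{k+1},m)&\ge J(w^{k+1},m^{k+1})+\mu\|m-m^{k+1}\|_1 .
\end{aligned} \tag{8}
$$

*Proof* We first make the dynamics monotone. Put $d'=d+1$ and write $w\in\mathbb R^{d'}$ as $w=(u+\rho\mathbf 1,\rho)$, which defines $Aw=u$. Set

$$
\widehat G(w)=(G(u)+\rho'\mathbf 1,\rho'),\qquad \rho'=\rho-\|G(u)-u\|_1 .
$$

This map is piecewise affine, and $\widehat G(w)\le w$ componentwise. Its orbits $(w^k)$ starting from $(u^0,0)$ converge, and are bounded in terms of $R$.

Write $\widehat G_i=\phi_i-\phi_{d'+i}$, where $\phi_j=\max_l\phi_{jl}$ and the $\phi_{jl}$ are affine. Put $(Om)_i=m_i-m_{d'+i}$ and $m^k=\phi(w^k)$. Consider

$$
J_0(w,m)=\sum_{j=1}^{2d'}\Big[m_j+2\sum_l(\phi_{jl}(w)-m_j)_+\Big]+\omega\sum_{i=1}^{d'}\Big[w_i+2\big((Om)_i-w_i\big)_+\Big].
$$

Fix $w$. The $j$th bracket of the first sum is at least $\phi_j(w)+|m_j-\phi_j(w)|$, with equality at $m_j=\phi_j(w)$. The second sum is also minimized at $m=\phi(w)$, because $\widehat G(w)\le w$. This gives the second inequality in (8) for $J_0$, with $\mu=1$.

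Now fix $m$. The $i$th bracket of the second sum equals $(Om)_i+|w_i-(Om)_i|$. The first sum is Lipschitz in $w$, uniformly in $m$. For $\omega$ large, we obtain the first inequality with $\mu=1$.

Since $2s_+=|s|+s$, $J_0$ is a sum of absolute values of affine functions, plus an affine function $\psi$. Replace $\psi$ by $|\psi+c|$, where $\psi+c\ge0$ at all the points $(w^k,m^k)$ and $(w^{k+1},m^k)$. The new function is at least $J_0+c$, with equality at these points, so both inequalities persist. Multiplying it by $\mu$ gives $J$. □

## 5 Application to Video Restoration

### 5.1 Observation Model and Optimization Problem

We normalize the intensity range to $[-2,2]$. The objective of [1] is then $F=\Phi+\Psi$, with

$$
\begin{aligned}
\Phi(x)&=\frac12\sum_{t=1}^T\|S_tHx_t-y_t\|^2,\\
\Psi(x)&=\sum_{t=1}^T\Big(\eta\,\Theta(x_t)+\iota_{[-2,2]^N}(x_t)+\sum_{\ell\in\mathcal V_t}\beta_{\ell,t}\|x_t-M_{\ell\to t}x_\ell\|_1\Big).
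\end{aligned} \tag{9}
$$

Here $x_t\in\mathbb R^N$ is a frame, $H$ is a blur, and $S_t$ keeps every other line. The $y_t$ are the observed fields, and $\mathcal V_t$ indexes the neighboring frames. The spatial penalty is

$$
\Theta(z)=\sum_{s\in\Omega}\sum_p|Dz(p)-Dz(p+s)|,\qquad Dz(p)=\big(z(p+e_1)-z(p),\ z(p+e_2)-z(p)\big),
$$

where $\Omega$ is a finite set of nonzero shifts. The boundary convention plays no role below. The model is *isotropic* when $|\cdot|$ is the Euclidean norm of $\mathbb R^2$, as in [1], and *anisotropic* when it is the $\ell_1$ norm.

Let $z[\pi]$ be the bilinear interpolant of $z$ at a real location $\pi$. Motion compensation reads $(M_{\ell\to t}x_\ell)(p)=x_\ell[\pi]$, where $\pi$ is the displaced position of $p$. We call $\pi$ the *target* of $p$, and say that $p$ *owns* the term $|x_t(p)-x_\ell[\pi]|$. Choosing the motion fields amounts to choosing the targets.

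The *frame-by-frame algorithm*, Algorithm (67) of [1], is (1) with the frames as blocks, taken in cyclic order. From now on, $x^k$ is the video after $k$ sweeps. The step sizes lie in $[\underline\sigma,\bar\sigma]$, with $\underline\sigma>0$ and $\bar\sigma\|S_tH\|^2<2$. By Proposition 1, **in the anisotropic model this algorithm always converges, with finite length, to a blockwise minimizer.**

Our constructions use $T=2$ and $\beta_{1,2}=\beta_{2,1}=\beta$. The update of frame $t$ minimizes over the box the sum of the temporal penalty and of

$$
z\mapsto\langle\nabla_{x_t}\Phi(x),z\rangle+\frac1{2\sigma}\|z-x_t\|^2+\eta\,\Theta(z). \tag{10}
$$

On the box, (10) is $\Lambda$-Lipschitz for the $\ell_1$ norm. The constant $\Lambda$ depends only on the image size, $H$, $(y_t)_t$, $\eta$, $\Theta$ and $\underline\sigma$.

*Remark 1* With zero motion and $2\beta>\Lambda$, every pair $x_1=x_2$ in the box is a fixed point. A limit therefore need not minimize $F$.

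### 5.2 Construction of the Motion Fields

A *constraint* on a frame $z$ is an equation $z[\pi]=c$ with $c\in[-2,2]$. When $\pi$ is a pixel, we say that this pixel is *pinned*. Constraints can impose any affine relations on a row.

**Lemma 3** *Let $\psi:\mathbb R^{d}\to\mathbb R^n$ be affine and injective, with $n>d$. There are a rectangular patch of width $n$ and an affine map $\bar\psi$ with the following property. For all small $\lambda>0$, the set $\{\lambda\bar\psi(w):w\in\mathbb R^d\}$ is the solution set of finitely many constraints on the patch, and the last row of $\bar\psi(w)$ is $\psi(w)$.*

*Proof* Let $\xi_0,\xi_1,\dots$ be the rows. A constraint with $c=0$ placed between two vertically adjacent pixels imposes $\xi_{l+1}(i)=-\gamma_i\xi_l(i)$, with any prescribed $\gamma_i>0$.

Fix adjacent columns $j,j'$. Impose these relations for $i\ne j$, with $\gamma_{j'}\in\{\frac12,2\}$ and all other $\gamma_i$ equal to $1$. Add the constraint with $c=0$ at $(l+\frac12,(1-\theta)j+\theta j')$, where $0<\theta<1$. It gives

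$$
\xi_{l+1}(j)=-\xi_l(j)-\tau\,\xi_l(j'),\qquad \tau=\frac{\theta}{1-\theta}(1-\gamma_{j'}),
$$

and $\tau$ can be any nonzero number. Next impose $\xi_{l+2}(i)=-\xi_{l+1}(i)/\gamma_i$ for all $i$, with $\gamma_j=1$. Then $\xi_{l+2}$ is obtained from $\xi_l$ by adding $\tau$ times entry $j'$ to entry $j$.

These shears generate $SL_n(\mathbb R)$. We can thus arrange that the last row is $W\xi_0$, where $W\in SL_n(\mathbb R)$ maps $\mathbb R^d\times\{0\}$ onto the direction space of $\psi(\mathbb R^d)$. It remains to pin the last $n-d$ entries of $\xi_0$ to those of $\lambda W^{-1}\psi(0)$. □

We next make the temporal penalty enforce the constraints. In each frame $t$, fix a finite set of *core* pixels and a nonempty, finite, consistent list of constraints involving only these pixels. Let $\mathcal A_t$ be the affine set of core values that satisfy them. The targets of core pixels will involve only core pixels of the other frame.

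Each remaining pixel, called an *anchor*, will receive a target and a rest value. A frame is *admissible* if it lies in the box, its core is in $\mathcal A_t$, and its anchors are at rest.

**Lemma 4** *Let $\mu'\in\,]0,1]$. For every sufficiently large image size, the anchors can be chosen so that the following holds when $\beta\mu'>\Lambda$, whatever the targets of the core pixels.*

*Suppose that both frames are admissible. Let $U(\xi)$ be the sum of the terms owned by the core pixels of both frames, as a function of the core $\xi$ of frame $t$. If $\xi^*\in\mathcal A_t$ has entries in $[-2,2]$ and*

$$
(\forall\xi\in\mathcal A_t)\qquad U(\xi)\ge U(\xi^*)+\mu'\|\xi-\xi^*\|_1, \tag{11}
$$

*then the update of frame $t$ is the admissible frame with core $\xi^*$. The same holds if a core pixel occurring in no constraint is frozen, both in (11) and in the update.*

*Proof* Let $V(\xi)$ be the sum of the violations $|\xi[\pi]-c|$ of the constraints of frame $t$. There is $c_0$, valid for both frames, such that every $\xi$ is within $\ell_1$ distance $c_0V(\xi)$ of some $\xi'\in\mathcal A_t$. We may take $\xi'=\xi$ on the pixels occurring in no constraint. The function $U$ is $n_0$-Lipschitz, where $n_0$ is the total number of core pixels.

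Assign to each anchor a constraint $z[\pi]=c$ of the *other* frame, and give it target $\pi$ and rest value $c$. If the images are large, every constraint can be used at least $\varkappa=c_0(n_0+1)$ times.

Let $z^*$ be the admissible frame with core $\xi^*$, and let $z$ be any frame with core $\xi$. As the other frame is admissible, the temporal penalty at $z$, divided by $\beta$, is at least

$$
\sum_{p\text{ anchor}}|z(p)-z^*(p)|+\varkappa V(\xi)+U(\xi),
$$

with equality at $z=z^*$. Moreover,

$$
\varkappa V(\xi)+U(\xi)\ge U(\xi')+\|\xi-\xi'\|_1\ge U(\xi^*)+\mu'\|\xi-\xi^*\|_1 .
$$

The temporal penalty thus exceeds its value at $z^*$ by at least $\beta\mu'\|z-z^*\|_1$. This dominates the variation of (10). Freezing an unconstrained pixel changes nothing in the argument. □

### 5.3 Convergence Speed

**Proposition 3** *Let $G$ be piecewise affine and let $R>0$. For every sufficiently large image size, there are two motion fields and a linear map $Y$ with the following property. Fix $H$, $y_1$, $y_2$, $\eta\ge0$ and $\underline\sigma$, in the isotropic or the anisotropic model, and let $\beta$ be sufficiently large. Then, for each orbit $(u^k)$ of $G$ of size at most $R$, there is an initial video whose frame-by-frame iterates converge and satisfy $Yx^k=u^k$ for every $k$.*

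*Proof* Apply Proposition 2. By Lemma 3, place in frame 1 a patch with last row $\lambda\big((a_i(w))_i,w\big)$, and in frame 2 a patch with last row $\lambda\big((b_i(m))_i,m\big)$. Take $\lambda$ so small that the patch values lie in $[-1,1]$ along all the lifted orbits. The cores consist of these patches and of pinned pixels. Their targets are as follows.

- For $i\le r$, the pixels holding $\lambda a_i(w)$ and $\lambda b_i(m)$ target each other.
- Every other patch pixel targets a pixel of the other frame pinned to $-2$. It is also the target of a dedicated pixel of the other frame pinned to $2$.
- Every remaining core pixel targets a pinned pixel of the other frame.

On $\mathcal A_1\times\mathcal A_2$, the terms owned by core pixels add up to

$$
2\lambda J(w,m)+\sum_p\big(|\xi(p)+2|+|\xi(p)-2|-4\big)+\text{constant}, \tag{12}
$$

where $p$ runs over the patch pixels of the second item. The middle sum is nonnegative and vanishes in the box. The two cores are affine functions of $w$ and $m$, respectively. Hence (8) implies (11), with some $\mu'>0$ independent of $k$ and of the orbit.

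Start from the admissible video with parameters $(w^0,m^0)$. By Lemma 4 and induction, $x^k$ is the admissible video with parameters $(w^k,m^k)$, and so it converges. The map $Y$ reads $w$ from the first patch and applies $A$. □

**Corollary 1** *In both the isotropic and the anisotropic model, there is a fixed instance of (9) with the following property. For every positive sequence $\gamma_k\to0$, some initial video gives iterates that converge to a point $x^\infty$, with $\|x^k-x^\infty\|\ge\gamma_k$ for all large $k$.*

*Proof* Consider

$$
G(\rho,e)=\big(\rho-(e-\rho/2)_+,\ 2\min\{e,\rho-e\}\big),
$$

and put $s=e/\rho$. For $s\in[0,\frac12]$, $\rho$ is unchanged and $s$ doubles. For $s\in[\frac12,1]$, $\rho$ is multiplied by $\frac32-s$, and $s$ becomes $4(1-s)/(3-2s)$.

Both branches map their interval continuously onto $[0,1]$. By compactness, any prescribed succession of branches is followed by some orbit with $\rho_0=1$. Prescribe the second branch exactly at times $k_1<k_2<\cdots$, with $k_{j+1}\ge k_j+2$.

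At time $k_j$ the next value of $s$ is at most $\frac12$, which forces $s\ge\frac56$. So $\rho$ is multiplied by a factor in $[\frac12,\frac23]$. Between these times, $e$ increases within $[0,\rho]$. The orbit therefore tends to $0$, and its size is at most $2+\frac52\sum_{j\ge0}(2/3)^j<10$.

Choose $k_j$ so that $\sqrt{\gamma_k}\le2^{-j}$ for all $k\ge k_j$. For $k_j<k\le k_{j+1}$ we then have $\rho_k\ge2^{-j}\ge\sqrt{\gamma_k}$. Proposition 3, with $R=10$, gives $\|x^k-x^\infty\|\ge\sqrt{\gamma_k}/\|Y\|$ for $k>k_1$. This exceeds $\gamma_k$ for large $k$. □

*Remark 2* Under Assumption 1, a cyclic sweep with constant step sizes is a piecewise affine map of $\operatorname{dom}\Psi$. Propositions 1 and 3 thus match. Up to linear images, the sequences of sweeps on such problems, when bounded below, are exactly the finite-length orbits of piecewise affine maps.

### 5.4 Nonconvergence in the Isotropic Model

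The Euclidean norm lets a perturbation of size $g$ exert a force of order $g^2$ along a direction where the objective is otherwise flat. If $g$ decays slowly enough, these forces are not summable.

**Proposition 4** *Consider the isotropic model, and assume that some $s\in\Omega$ has $s_1+s_2\ne0$, as is the case if $\Omega$ contains a horizontal or vertical shift. Let the image size be sufficiently large. Fix a horizontal blur $H$, any $y_1,y_2$, any $\eta>0$ and $\underline\sigma>0$, and let $\beta$ be sufficiently large. Then there are motion fields and an initial video such that, for all allowed step sizes, the value $\zeta^k$ of one pixel on a missing line of frame 1 satisfies*

$$
\liminf_k\zeta^k\le\tfrac12,\qquad \limsup_k\zeta^k\ge\tfrac34 .
$$

*Proof* **Step 1: two slow signals.** For $u=(\alpha,\alpha',v,v')$, put

$$
f=\min\{v,(\alpha-\alpha'/2)_+\},\qquad f'=\min\{v',(\alpha'-\alpha/2)_+\},
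$$

$$
G(u)=\Big(\alpha-f,\ \ \alpha'-f',\ \ f+\frac{v'-f'}{16},\ \ f'+\frac{v-f}{16}\Big). \tag{13}
$$

Start from $(2,1,2^{-a},0)$, where $a\ge1$ is an integer. The orbit runs through phases $j=0,1,\dots$. In phase $j$, one of $\alpha,\alpha'$ stays equal to $2^{-j}$. The other decreases from $2^{1-j}$ to $2^{-1-j}$ in steps of $2^{-a}16^{-j}$. One further step then exchanges their roles and divides the speed by $16$.

The size of the orbit is bounded independently of $a$. We always have $\alpha,\alpha'\le2$ and $\frac12\le\alpha'/\alpha\le2$. Phase $j$ ends with at least $8^j/10$ steps during which $\alpha'/\alpha\ge\frac{20}{11}$ if $j$ is even, and $\alpha'/\alpha\le\frac{11}{20}$ if $j$ is odd.

**Step 2: a flat direction.** Call $p_1+p_2$ the *level* of a point $p$. Let $\Sigma=\Omega\cup(-\Omega)$, and let $h\ge1$ be the largest level in $\Sigma$. Among the elements of $\Sigma$ of level $h$, let $s^*$ have the largest first coordinate. Put $q=s^*+e_1$.

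In a large window centered at the origin, consider the image

$$
z=-\mathbf 1_{\{p_1+p_2>h\}}+\zeta\,\mathbf 1_{\{0\}}+g\,\mathbf 1_{\{q\}}+g'\,\mathbf 1_{\{-q\}} .
$$

The first summand has gradient $(-1,-1)$ on level $h$, and zero elsewhere. The gradient of $\mathbf 1_{\{p\}}$ equals $(-1,-1)$ at $p$, $(1,0)$ at $p-e_1$, and $(0,1)$ at $p-e_2$.

The terms of $\Theta$ that depend on $\zeta$ compare $Dz$ at a point of $\Gamma=\{0,-e_1,-e_2\}$ with $Dz$ at a partner in $\Gamma+\Sigma$. Partners have levels between $-h-1$ and $h$, and those of level $h$ are partners of $0$ only. Since $s^*+e_1-e_2\notin\Sigma$, $g$ enters only through the pair $\{0,s^*\}$. For the same reason, $g'$ enters only through the pair $\{-e_1,-q\}$. Every other term is a multiple of $|\zeta|$ or of $|1-\zeta|$.

Hence, for $\zeta\in[0,1]$ and up to terms independent of $\zeta$,

$$
\Theta(z)=\kappa\zeta+\nu\,\varphi(\zeta), \tag{14}
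$$

$$
\varphi(\zeta)=\sqrt{(1-\zeta-g)^2+(1-\zeta)^2}-\sqrt2(1-\zeta)+\sqrt{(\zeta+g')^2+g'^2}-\zeta .
$$

Here $\kappa$ depends only on $\Omega$, and $\nu\in\{1,2\}$ counts the shifts of $\Omega$ equal to $\pm s^*$. The function $\varphi$ is convex. Uniformly for $\zeta\in[\frac14,\frac78]$ and $g'/g\in[\frac12,2]$,

$$
\frac{\varphi'(\zeta)}{g^2}=\frac{\sqrt2}{8(1-\zeta)^2}-\frac{(g'/g)^2}{2\zeta^2}+O(g).
$$

For all small $g>0$ and $g'/g\in[\frac12,2]$, it follows that

$$
\begin{aligned}
&\varphi'(\tfrac14)<0<\varphi'(\tfrac78),\\
&\varphi'(\tfrac12)\ge g^2/20 &&\text{if } g'/g\le\tfrac{11}{20},\\
&\varphi'(\tfrac34)\le-g^2/20 &&\text{if } g'/g\ge\tfrac{20}{11}.
\end{aligned} \tag{15}
$$

**Step 3: the connections.** Repeat the construction of Proposition 3 for the map (13). Add to the core of frame 1 the window of Step 2, away from the border and centered on a missing line. Pin its pixels to their values in Step 2, except for $0$, $q$ and $-q$.

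Extend the last row of the second patch by $2\lambda\alpha$ and $\lambda\alpha'$, where $\alpha,\alpha'$ are read from $AOm$. Pin the pixel just below $2\lambda\alpha$ to $-2$. Let $q$ target the midpoint of these two pixels, and let $-q$ target the pixel holding $\lambda\alpha'$. The two terms so created vanish when $g=\lambda\alpha$ and $g'=\lambda\alpha'$.

Their sum is $\lambda\Lambda_1$-Lipschitz in $m$, with $\Lambda_1>0$ independent of $\mu$ and $\lambda$. Take $\mu=\Lambda_1$ in Proposition 2, so that (12) dominates them in the update of frame 2. Then take $\lambda$ small enough for (15) as well.

Let the pixel $0$ target a pixel pinned to $-2$. Let two further pixels of frame 2, pinned to $2$, target the location $(1-\theta)e_2$ of the window, with $\theta\in[0,1]$. Since $z(e_2)=0$, these three terms contribute

$$
\beta\big[(\zeta+2)+2(2-\theta\zeta)\big]
$$

in the box. Lemma 4 is uniform in $\theta$. We may therefore first fix $\beta\ge\eta|\kappa|$ large, and then set $\theta=\frac12(1+\eta\kappa/\beta)$. This cancels the linear term $\eta\kappa\zeta$ coming from (14).

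Start from an admissible video with parameters $(w^0,m^0)$ and $\zeta^0=\frac12$. Lemma 4 applies to frame 2, and it applies to frame 1 for each frozen value of $\zeta$. By induction, the patches follow the lifted orbit, and the update $x_1^{k+1}$ has $g=\lambda\alpha_{k+1}$ and $g'=\lambda\alpha'_{k+1}$.

**Step 4: the oscillation.** The data term does not involve $\zeta$, because the blur is horizontal. Thus $\zeta^{k+1}$ minimizes over $[-2,2]$ a convex function which, on $[0,1]$, equals

$$
\frac1{2\sigma}(\zeta-\zeta^k)^2+\eta\nu\,\varphi(\zeta)+\text{constant},
$$

where $\sigma$ is the current step size. By the first line of (15), $\zeta^k$ stays in $[\frac14,\frac78]$, and

$$
\zeta^{k+1}=\zeta^k-\sigma\eta\nu\,\varphi'(\zeta^{k+1}).
$$

In phase $j$ we have $g\ge\lambda2^{-j-1}$. Consider the last $8^j/10$ steps of an odd phase. By (15) and convexity, each step ending above $\frac12$ decreases $\zeta$ by at least $c\,4^{-j}$, with $c>0$ independent of $j$. Since $8^j4^{-j}\to\infty$, some step ends at or below $\frac12$ in every late odd phase. Likewise, some step ends at or above $\frac34$ in every late even phase. □

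**Corollary 2** *There is a fixed isotropic instance of (9), with two frames and unit step sizes, for which no algorithm can decide whether the iterates started from a given rational video converge.*

*Proof* There is a two-counter machine whose halting problem is undecidable [11]. We may assume that its halting state $s_0$ is visited at most once, and is followed by an idle state.

Encode a configuration with integer state $s$ and counters $n_1,n_2$ as $\omega=(s,2^{-n_1},2^{-n_2})$. The transition is affine on each of the disjoint boxes $\{s\}\times I_1\times I_2$, where each $I_i$ is $\{1\}$ or $[0,\frac12]$. It therefore extends to a rational piecewise affine map $P$. Put $\chi(\omega)=(1-|s-s_0|)_+$.

In max–min formulas for $P$ and $\chi$, multiply the constant terms by a new variable $\rho$. This gives piecewise affine $\widetilde P$ and $\widetilde\chi$ with

$$
\widetilde P(\rho\omega,\rho)=\rho P(\omega),\qquad \widetilde\chi(\rho\omega,\rho)=\rho\chi(\omega)\qquad(\rho>0).
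$$

The map $\frac12(\widetilde P,\rho)$ has the orbits $2^{-k}(\omega_k,1)$, where $(\omega_k)$ is a computation of the machine. Their sizes are uniformly bounded.

Run this map alongside (13), started at its fixed point $(2,1,0,0)$, and add $\widetilde\chi/2$ to the update of $v$. Apply Steps 2–4 above to the combined map, with $H=\mathrm{Id}$, $y_t=0$ and $\eta=1$. All choices except the cancelling weight $\theta$ of Step 3 can be made rational, and the initial video does not depend on that weight. This video is thus rational and computable from the input of the machine.

If the machine halts at time $k$, the signals restart from $(2,1,2^{-k-1},0)$, and $\zeta$ oscillates. Otherwise $g$ and $g'$ are constant. Then $(\zeta^k)$ is a bounded proximal sequence for a fixed convex function of one variable, so it is monotone and converges. All other pixels converge in both cases. □

## 6 Conclusion

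We have analyzed exact frame-by-frame forward-backward restoration under an $\ell_1$ temporal coupling. With a polyhedral spatial penalty, the frames always converge with finite length to a blockwise minimizer, but no rate is valid for all initializations. With the isotropic penalty, an interpolated line may flicker forever.

Our examples use large temporal weights and tailored motion fields. They delimit what can be guaranteed, and do not suggest that such flicker occurred in the experiments of [1]. When a true minimizer is required, one can use block primal–dual methods designed for nonseparable terms [7]. We do not know whether the observed components $S_tHx_t^k$ always converge in the isotropic model, and we have not studied the effect of truncating the inner loop.
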